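# Completeness of the Galerkin-like Method for Integro-Differential Inclusions, with applications to Volterra Sweeping Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the Compactness Principle of the Galerkin-like method. A continuous vector field on a Hilbert space has local trajectories under every one-sided Lipschitz and Volterra perturbation if and only if the Galerkin-like approximations of all these problems are relatively compact, in every orthonormal basis. Hence, every existence theorem for continuous fields that is stable under such perturbations can be obtained by this method. For bounded classes of fields that are invariant under affine compressions, both properties are equivalent to a single integral test, of which the classical compactness and monotonicity conditions are special cases. As an application of the same estimate, we obtain the existence of solutions for nonconvex state-dependent Volterra sweeping processes whose moving sets need be neither ball-compact nor prox-regular.

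## 1. Introduction

In an infinite-dimensional space, continuity of the right-hand side does not guarantee that a differential equation has solutions [21, 11, 12]. Existence is usually recovered from a compactness condition or from a monotonicity condition (see [9]). Combinations of the two have been studied since the work of Martin [17], Li [16] and Schmidt [19]; we refer to [2, 14] for recent results. These theorems give sufficient conditions, whereas the counterexamples concern fields built for the purpose. In this paper, we give a condition that is necessary and sufficient for a given field, provided existence is required to persist under monotone and memory terms.

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space and $I=[0,T]$. Consider the problem

$$\dot x(t)\in F(t,x(t))+\int_0^t g(t,s,x(s))\,ds\quad\text{a.e. }t\in I,\qquad x(0)=x_0. \tag{1}$$

Let $P_n$ be the projector onto the span of the first $n$ vectors of an orthonormal basis $(e_n)$. The Galerkin-like method of Jourani and Vilches [15] replaces (1) by

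$$\dot x_n(t)\in F(t,P_nx_n(t))+\int_0^t g(t,s,P_nx_n(s))\,ds\quad\text{a.e. }t\in I,\qquad x_n(0)=P_nx_0. \tag{2}$$

Pérez-Aros, Torres-Valdebenito and Vilches [18] showed that (2) is always solvable (the Approximation Principle), and that (1) is solvable whenever $(P_nx_n)$ is relatively compact (the Compactness Principle). They then verified compactness under each of the two classical conditions. This leaves open how much is lost by relying on the compactness of $(P_nx_n)$.

The first part of this paper shows that nothing is lost. Let $f\colon\mathcal H\to\mathcal H$ be continuous with linear growth. Suppose that (1), with $F=f+M$, has a local solution for every one-sided Lipschitz map $M$, every Lipschitz kernel $g$ and every $x_0$. We prove that the Galerkin-like approximations of all these problems are then relatively compact, in every basis, even after adding a set-valued term that satisfies the compactness condition. We also characterize such fields intrinsically. We call this result the *Completeness Principle* (Theorem 4.1). To our knowledge, no converse of this kind was known. Its proof turns one noncompact sequence of approximations into a Cauchy problem without solutions, and leaves $f$ unchanged. The use of infinitely many time intervals accumulating at the initial time goes back to Godunov [11].

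The second part makes the condition explicit. For bounded classes of fields invariant under affine compressions, it is equivalent to an Osgood condition on a one-sided modulus measured along weakly convergent sequences (Theorem 5.1). The sufficiency is close in spirit to the $\alpha$-dissipative conditions of [17, 16] and to pseudomonotonicity arguments [4, 13]. The main point here is the necessity.

The third part concerns Volterra sweeping processes. Existence is known for arbitrary closed sets in finite dimensions [1, 7, 20], for ball-compact subsmooth state-dependent sets [18], and for prox-regular sets under a compactness condition on the perturbation [14]. Theorem 6.1 covers these cases by one hypothesis. It also applies to finite unions of moving convex or prox-regular sets, with no compactness.

The paper is organized as follows. Sections 2 and 3 contain the preliminaries, the assumptions and an extension lemma. Section 4 proves the Completeness Principle, Section 5 gives the integral test, and Section 6 deals with sweeping processes.

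## 2. Mathematical preliminaries

We write $\mathbb B$ for the closed unit ball, $\rightharpoonup$ for weak convergence, $\operatorname{Sgn}$ for the subdifferential of the norm, and $L^1_+$ for the set of nonnegative integrable functions. For measurable set-valued maps we refer to [5].

### 2.1. Elements of differential inclusions

An *Osgood function* is a nondecreasing $\omega\colon\mathbb R_+\to\mathbb R_+$ such that $\int_0^\delta ds/\omega(s)=+\infty$ for every $\delta>0$, where $1/0=+\infty$.

**Lemma 2.1.** *Let $\omega$ be an Osgood function, $k\in L^1_+$, and $u\colon I\to\mathbb R_+$ continuous. If*
$$u(t)\le\int_0^tk(s)\Big(\omega(u(s))+\max_{[0,s]}u\Big)ds\quad\text{for all }t\in I,$$
*then $u\equiv0$.*

*Proof.* The Osgood property means that every tail of the series with terms $a_i=2^{-i}/\omega(2^{-i})$ diverges. The corresponding terms for $\tilde\omega(s):=\omega(s)+s$ are at least $\frac12\min\{a_i,1\}$, so $\tilde\omega$ is also an Osgood function. The right-hand side $v(t)$ of the inequality satisfies $v(0)=0$ and $\dot v\le k\,\tilde\omega(v)$. By Osgood's lemma, $v\equiv 0$. ∎

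**Definition 2.1.** A sequence $(y_n)\subset\operatorname{AC}(I;\mathcal H)$ is *regular*, with limit $y$ and *defect* $r$, if $\|\dot y_n\|\le\psi$ for some $\psi\in L^1_+$, the sequence $(y_n(0))$ converges strongly, and
$$y_n(t)\rightharpoonup y(t),\qquad \|y_n(t)-y(t)\|\to r(t)\qquad\text{for all }t\in I.$$

The next lemma follows from [18, Lemma 2.2] and the Arzelà–Ascoli theorem.

**Lemma 2.2.** *If $\|\dot y_n\|\le\psi\in L^1_+$ and $(y_n(0))$ converges, then $(y_n)$ has a regular subsequence. For a regular sequence:*

1. *$y$ and $r$ are absolutely continuous, $r(0)=0$, $\|\dot y\|\le\psi$ and $|\dot r|\le2\psi$;*
2. *$\dot y_n\rightharpoonup\dot y$ in $L^1$;*
3. *$\|y_n-y\|\to r$ and $\langle y_n-y,z\rangle\to0$ uniformly on $I$, for every continuous $z\colon I\to\mathcal H$.*

We also use the following standard consequence of Mazur's lemma.

**Lemma 2.3.** *Let $v_n\rightharpoonup v$ in $L^1(I;\mathcal H)$ with $\|v_n\|\le\psi\in L^1_+$. If, for a.e. $t$, a closed convex set $\Gamma(t)$ contains all weak cluster points of $(v_n(t))$, then $v(t)\in\Gamma(t)$ a.e.*

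### 2.2. Elements of nonlinear analysis

Let $\beta$ be the Hausdorff measure of noncompactness. If $x_n\rightharpoonup x$ and $\|x_n-x\|\to r$, then $\beta(\{x_n\})\le r$. Moreover, covering a bounded sequence $(v_n)$ by finitely many balls gives

$$\limsup_{n}\langle v_n,x_n-x\rangle\le r\,\beta(\{v_n\}),\qquad \limsup_{m,n}\,\langle v_n-v_m,x_n-x_m\rangle\le4r\,\beta(\{v_n\}). \tag{3}$$

The following is a special case of the Debrunner–Flor theorem [8].

**Lemma 2.4.** *Let $G\subset\mathcal H\times\varrho\mathbb B$ be monotone. Then, for every $x\in\mathcal H$, the set*
$$A_G(x):=\{v\in\varrho\mathbb B:\ \langle v-v',x-x'\rangle\ge0\ \text{ for all }(x',v')\in G\}$$
*is nonempty.*

### 2.3. Tools from variational analysis

Let $S$ be a nonempty closed set. We denote by $N(S;x)$ and $N^P(S;x)$ the Clarke and proximal normal cones. The Clarke subdifferential of the distance function is $\partial d_S(x)$, and its support function is $d_S^\circ(x;\cdot)$. For $x\in S$, one has (see [3, 6])
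$$N^P(S;x)\cap\mathbb B\subset\partial d_S(x)\subset N(S;x).$$
The points having a nearest point in $S$ are dense in $\mathcal H$ [6].

The set $S$ is *$\rho$-prox-regular* if $\langle\nu,z-x\rangle\le\|z-x\|^2/(2\rho)$ for all $x,z\in S$ and $\nu\in N^P(S;x)\cap\mathbb B$. A family of sets is *equi-uniformly subsmooth* if for every $\varepsilon>0$ there is $\delta>0$ such that, for every member $S$,
$$\langle\nu_1-\nu_2,x_1-x_2\rangle\ge-\varepsilon\|x_1-x_2\|$$
whenever $x_i\in S$, $\|x_1-x_2\|<\delta$ and $\nu_i\in N(S;x_i)\cap\mathbb B$.

## 3. Technical assumptions and technical lemmas

We keep the labels of [18].

- $(\mathcal H^F)$ The map $F\colon I\times\mathcal H\rightrightarrows\mathcal H$ has nonempty closed convex values, and $t\rightrightarrows\operatorname{gph}F(t,\cdot)$ is measurable. There is $c\in L^1_+$ such that, for a.e. $t$, the graph of $F(t,\cdot)$ is strong–weak closed and $F(t,x)\subset c(t)(1+\|x\|)\mathbb B$ for all $x$.
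- $(\mathcal H_4^F)$ (Compactness.) For every $R>0$ there is $k\in L^1_+$ such that $\beta(F(t,A))\le k(t)\beta(A)$ for a.e. $t$ and all $A\subset R\mathbb B$.
- $(\mathcal H_5^F)$ (Monotonicity.) For every $R>0$ there is $k\in L^1_+$ such that $\langle v_1-v_2,x_1-x_2\rangle\le k(t)\|x_1-x_2\|^2$ for a.e. $t$, all $x_i\in R\mathbb B$ and all $v_i\in F(t,x_i)$.
- $(\mathcal H^g)$ The kernel $g$ is measurable in $(t,s)$, and $\|g(t,s,x)\|\le\sigma(t,s)(1+\|x\|)$ with $\sigma$ integrable. For every $R>0$ there is $\mu\in L^1_+$ such that $g(t,s,\cdot)$ is $\mu(t)$-Lipschitz on $R\mathbb B$.

If $k$ in $(\mathcal H_5^F)$ does not depend on $R$, we say that $F$ is *$k$-one-sided Lipschitz*. The class defined by $(\mathcal H^F)$ is stable under sums.

We use two results of [18]. Under $(\mathcal H^F)$, the element of minimal norm of $F(t,u(t))$ is measurable in $t$ for every measurable $u$ [18, Lemma 3.1]. Under $(\mathcal H^F)$ and $(\mathcal H^g)$, problem (2) has a solution for every $n$ [18, Theorem 4.1].

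**Remark 3.1.** In [18] the values of $F$ may be unbounded, provided $d(0,F(t,x))\le c(t)(1+\|x\|)$. Intersecting $F(t,x)$ with the ball of that radius gives a map satisfying $(\mathcal H^F)$ and preserves the other assumptions. Thus our existence statements apply to that setting too.

The next lemma interpolates countably many measurable data by a one-sided Lipschitz map.

**Lemma 3.1.** *Let $E_i\subset I$ be measurable, and let $z_i,u_i\colon E_i\to\mathcal H$ be measurable with $\|z_i\|\le R$ and $\|u_i\|\le\psi\in L^1_+$, for $i\in\mathbb N$. Suppose that, for some $k\in L^1_+$,*
$$\langle u_i-u_j,z_i-z_j\rangle\le k\|z_i-z_j\|^2\quad\text{a.e. on }E_i\cap E_j.$$
*Then there is a $k$-one-sided Lipschitz map $M$ satisfying $(\mathcal H^F)$ such that $u_i(t)\in M(t,z_i(t))$ a.e. on $E_i$, for every $i$.*

*Proof.* Put $\varrho:=\psi+kR$. For $t$ outside a null set,
$$G_0(t):=\{(z_i(t),\,k(t)z_i(t)-u_i(t)):t\in E_i\}$$
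is a monotone subset of $\mathcal H\times\varrho(t)\mathbb B$. Let $(a_l)$ be dense in $\mathcal H$. Using Lemma 2.4, define inductively $v_l(t)$ as the element of minimal norm of $A_{G_{l-1}(t)}(a_l)$, and set $G_l(t):=G_{l-1}(t)\cup\{(a_l,v_l(t))\}$. Each $v_l$ is measurable, because the set it is chosen from is defined by countably many Carathéodory inequalities.

The union $G(t)$ of the sets $G_l(t)$ is monotone. By Lemma 2.4, $A(t,x):=A_{G(t)}(x)$ is nonempty. The map $A$ satisfies $(\mathcal H^F)$, and the graph of $A(t,\cdot)$ contains $G_0(t)$.

Let $v\in A(t,x)$ and $v'\in A(t,x')$. Choose indices along which $a_l\to(x+x')/2$ and $v_l(t)\rightharpoonup w$. In the limit, $\langle v-w,x-x'\rangle\ge0$ and $\langle v'-w,x'-x\rangle\ge0$. Adding these shows that $A(t,\cdot)$ is monotone. Thus $M(t,x):=k(t)x-A(t,x)$ has the required properties. ∎

## 4. Completeness of the Galerkin-like method

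Throughout this section, $\mathcal F$ is a nonempty set of continuous maps $\varphi\colon\mathcal H\to\mathcal H$ with a common bound $\|\varphi(x)\|\le c(1+\|x\|)$. An *$\mathcal F$-field* is a map $f\colon I\times\mathcal H\to\mathcal H$, measurable in $t$, such that $f(t,\cdot)\in\mathcal F$ for all $t$. One may think of $\mathcal F$ as the class of maps allowed by an existence theorem. If $\mathcal F=\{\varphi\}$, the only $\mathcal F$-field is the autonomous field $\varphi$.

The following dynamic analogue of Browder's condition $(S)_+$ [4] involves neither a basis nor a perturbation.

**Definition 4.1.** The set $\mathcal F$ has *property* (S) if the following holds for every $T>0$ and every $\mathcal F$-field $f$. Let $(y_n)$ be regular with defect $r$, and put $w_n(t):=\dot y_n(t)-f(t,y_n(t))$. If, for some $k\in L^1_+$ and a.e. $t$,

$$\limsup_{m,n\to\infty}\,\langle w_n(t)-w_m(t),y_n(t)-y_m(t)\rangle\le k(t)\,r(t)\Big(r(t)+\int_0^tr(s)\,ds\Big), \tag{4}$$

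then $r\equiv0$.

**Theorem 4.1 (Completeness Principle).** *The following assertions are equivalent.*

**(a)** *For every $T>0$, every $\mathcal F$-field $f$, every $M$ satisfying $(\mathcal H^F)$ and $(\mathcal H_5^F)$, every $g$ satisfying $(\mathcal H^g)$ and every $x_0$, problem (1) with $F=f+M$ has a solution on some interval $[0,T']$, $T'>0$.*

**(b)** *$\mathcal F$ has property* (S).

**(c)** *Let $T,f,M,g,x_0$ be as in* (a), *let $K$ satisfy $(\mathcal H^F)$ and $(\mathcal H_4^F)$, and put $F=f+M+K$. For every orthonormal basis and every choice of solutions $x_n$ of (2), the sequence $(P_nx_n)$ is relatively compact in $C(I;\mathcal H)$, and its cluster points solve (1) on $I$. Moreover, the solution set of (1) is compact.*

Since (2) is always solvable, (c) implies (a). Subsection 4.1 proves that (b) implies (c). Subsections 4.2 and 4.3 prove that (a) implies (b).

### 4.1. Convergence of the approximations

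*Proof that* (b) *implies* (c). By Gronwall's lemma, $\|x_n\|\le R$ and $\|\dot x_n\|\le\psi\in L^1_+$, with $R$ and $\psi$ independent of $n$. Put $y_n:=P_nx_n$ and $q_n:=\dot x_n-P_n\dot x_n$.

From any subsequence of $(y_n)$, extract a regular one, with limit $y$ and defect $r$. By dominated convergence, we may extract further so that, for the retained indices,

$$\sum_{m<n}\int_0^T|\langle q_m,y_n-y\rangle|\,dt\le2^{-n}. \tag{5}$$

For a.e. $t$, we can write $w_n=v_n+v_n'+G_n-q_n$, where
$$v_n\in M(t,y_n(t)),\qquad v_n'\in K(t,y_n(t)),\qquad G_n(t)=\int_0^tg(t,s,y_n(s))\,ds.$$
Let $k_M$, $k_K$ and $\mu$ be the functions given by the assumptions on $R\mathbb B$. By $(\mathcal H_5^F)$, (3) and $(\mathcal H^g)$, the first three terms contribute at most
$$4k_Mr^2,\qquad 4k_Kr^2,\qquad 4\mu r\int_0^tr$$
to the left-hand side of (4). For the last term and $m<n$, orthogonality gives
$$-\langle q_n-q_m,y_n-y_m\rangle=\langle q_m,y_n\rangle=\langle q_m,y-P_my\rangle+\langle q_m,y_n-y\rangle .$$
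By (5), this tends to $0$ a.e. as $m,n\to\infty$. Hence (4) holds. Therefore $r\equiv0$, and $y_n\to y$ uniformly.

Finally, $q_n\rightharpoonup0$ in $L^1$, so $\dot x_n-G_n\rightharpoonup\dot y-\int_0^tg(t,s,y(s))\,ds$ in $L^1$. Since $\dot x_n-G_n\in F(t,y_n)$, Lemma 2.3 shows that $y$ solves (1). The same argument, applied to a sequence of solutions of (1) with $q_n=0$, gives the compactness of the solution set. ∎

### 4.2. Amplification of small inputs

We first show that, when (S) fails, arbitrarily small inputs can force all solutions to follow curves that lie far apart.

**Proposition 4.1.** *Assume that $\mathcal F$ does not have property* (S). *Then there exist $T_0>0$, $a\in\mathcal H$, an $\mathcal F$-field $f_0$, maps $M_0$ and $g_0$ on $[0,T_0]$, curves $z_n\in\operatorname{AC}([0,T_0];\mathcal H)$, inputs $h_n\in L^1([0,T_0];\mathcal H)$ and numbers $\eta_n>0$ with the following properties.*

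**(i)** *$M_0$ satisfies $(\mathcal H^F)$ and is $k_0$-one-sided Lipschitz for some $k_0\in L^1_+$. The kernel $g_0$ is measurable in $(t,s)$, and $g_0(t,s,\cdot)$ is $\mu_0(t)$-Lipschitz and bounded by $\mu_0(t)$, for some $\mu_0\in L^1_+$.*

**(ii)** *$z_n(0)\to a$, and $h_n\to0$ in $L^1$.*

**(iii)** *Every interval $[0,\tau]$, $0<\tau\le T_0$, contains a nondegenerate interval on which $\inf_{m\ne n}\|z_m(s)-z_n(s)\|>0$.*

**(iv)** *If $\|x(0)-z_n(0)\|\le\eta_n$ and*
$$\dot x(t)\in f_0(t,x(t))+M_0(t,x(t))+\int_0^tg_0(t,s,x(s))\,ds+h_n(t)\quad\text{a.e. on }[0,\tau],$$
*then $\|x-z_n\|\le2^{-n}$ on $[0,\tau]$.*

*Proof.* Let $f_0$ and $(y_n)$ satisfy (4) with $r\not\equiv0$. Move the origin of time to the largest $t$ such that $r=0$ on $[0,t]$. Then (4) still holds, on an interval $[0,T_0]$, and $r$ takes positive values arbitrarily close to $0$. Set
$$a:=y(0),\qquad Z_n:=y_n-y,\qquad \varrho(t):=\int_0^tr,\qquad d_n:=4^{-n}.$$
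Fix a unit vector $e$. The functions
$$\varepsilon_i:=\sup_{m,n\ge i}\big(\langle w_n-w_m,y_n-y_m\rangle-kr(r+\varrho)\big)^+$$
tend to $0$ in $L^1$, by (4) and dominated convergence. Define
$$z_n:=y+\chi_nZ_n+(1-\chi_n)d_ne,\qquad\chi_n:=\min\{1,(r/d_n-1)^+\}.$$
By Lemma 2.2, we can choose a subsequence of $(y_n)$ term by term so that, after relabeling,

$$\|\varepsilon_n\|_{L^1}\le d_n^3,\qquad\big|\|Z_n\|-r\big|\le d_n,\qquad|\langle Z_n,e\rangle|\le d_n,\qquad|\langle Z_n,z_m-y\rangle|\le d_n^2\quad(m<n). \tag{6}$$

The last three inequalities hold on all of $[0,T_0]$. Observe that $z_n=y_n$ on the open set $E_n:=\{r>2d_n\}$, and that $z_n=y+d_ne$ on $\{r<d_n\}$. In particular, $z_n(0)\to a$.

*Claim 1: $\|\dot z_n\|\le11\psi$ a.e., and*

$$\|z_m-z_n\|\ge\tfrac12\max\{r,d_m,d_n\}\quad\text{on }[0,T_0],\text{ for }m\ne n. \tag{7}$$

*Proof of Claim 1:* One has $\dot z_n=\dot y+\chi_n\dot Z_n+\dot\chi_n(Z_n-d_ne)$. The function $\dot\chi_n$ vanishes a.e. outside $\{d_n<r<2d_n\}$. On this set, $|\dot\chi_n|\le2\psi/d_n$ and $\|Z_n-d_ne\|\le4d_n$. This gives the first bound.

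Let $m<n$. Where $r\le d_m$, we have $z_m-y=d_me$ and $|\langle z_n-y,e\rangle|\le d_n$. Hence $\|z_m-z_n\|\ge\frac34d_m$. Where $r>d_m\ge4d_n$, we have $z_n=y+Z_n$, and (6) gives
$$\|z_n-z_m\|^2\ge(r-d_n)^2-2d_n^2\ge\tfrac7{16}r^2 .$$
This proves (7). □

Assertion (iii) follows from (7). Now define
$$g_0(t,s,x):=16\,k(t)\sum_n\Big(\frac{r(s)}4-\|x-z_n(s)\|\Big)^+\,\mathbf 1_{E_n}(t)\,\frac{Z_n(t)}{r(t)} .$$
By (7), the open balls with centers $z_n(s)$ and radius $r(s)/4$ are disjoint. Moreover, $\|Z_n\|\le2r$ on $E_n$. Hence $g_0(t,s,\cdot)$ is $32k(t)$-Lipschitz and bounded by $8k(t)\|r\|_\infty$. Furthermore,
$$G_n(t):=\int_0^tg_0(t,s,z_n(s))\,ds=4k(t)\frac{\varrho(t)}{r(t)}\,Z_n(t)\,\mathbf 1_{E_n}(t).$$

*Claim 2: There exist $k_1\in L^1_+$, measurable functions $u_n$ with a common integrable bound, and $h_n\to0$ in $L^1$, such that, a.e. on $[0,T_0]$,*

$$\dot z_n=f_0(t,z_n)+u_n+G_n+h_n,\qquad\langle u_n-u_m,z_n-z_m\rangle\le k_1\|z_n-z_m\|^2. \tag{8}$$

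*Proof of Claim 2:* On $E_n$, put $u_n:=w_n-G_n$. For $m<n$, on $E_m\subset E_n$, inequality (7) yields
$$\begin{aligned}\langle u_n-u_m,z_n-z_m\rangle&\le kr(r+\varrho)+\varepsilon_m-4k\frac\varrho r\|z_n-z_m\|^2\\&\le kr^2+\varepsilon_m\le k_1\|z_n-z_m\|^2 .\end{aligned}$$
Here $k_1:=4k+4\sum_i\varepsilon_i/d_i^2$, which is integrable by (6).

Let $M_1$ be the map given by Lemma 3.1 for these data. On $\{r>0\}\setminus E_n$, let $u_n(t)$ be the element of minimal norm of $M_1(t,z_n(t))$. On $\{r=0\}$, let $u_n:=\dot y-f_0(t,y)$, which does not depend on $n$. Then the inequality in (8) holds a.e.

Define $h_n$ by the equality in (8). By Claim 1, the functions $h_n$ have a common integrable bound. They vanish on $E_n$, and the sets $E_n$ increase to $\{r>0\}$. On $\{r=0\}$, one has $h_n=f_0(t,y)-f_0(t,y+d_ne)\to0$. Thus $h_n\to0$ in $L^1$. □

It remains to force the solutions to follow $z_n$. By dominated convergence, there is $\delta_n\in\,]0,2^{-n}]$ such that the measurable function
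$$o_n(t):=\sup\{\|f_0(t,x)-f_0(t,z_n(t))\|:\|x-z_n(t)\|\le\delta_n\}$$
satisfies $\|o_n\|_{L^1}\le d_n^2$. Then $k_0:=k_1+2\sum_io_i/d_i$ is integrable. By (7) and (8), for all $b,b'\in\mathbb B$ and all $m,n$,
$$\langle(u_n+o_nb)-(u_m+o_mb'),z_n-z_m\rangle\le k_0\|z_n-z_m\|^2 .$$
Apply Lemma 3.1 to the pairs $(z_n,u_n+o_nb)$, with $b$ in a countable dense subset of $\mathbb B$. We obtain a map $M_0$ as in (i) such that

$$u_n(t)+o_n(t)\mathbb B\subset M_0(t,z_n(t))\quad\text{a.e.} \tag{9}$$

Let $x$ be as in (iv), and put $\phi:=\|x-z_n\|$. Where $\phi>0$, set $b:=(x-z_n)/\phi$. By (9), $u_n-o_nb\in M_0(t,z_n)$. Hence every $v\in M_0(t,x(t))$ satisfies
$$\langle v-u_n,b\rangle\le k_0\phi-o_n .$$
As long as $\phi\le\delta_n$, the term $-o_n$ absorbs the contribution of $f_0$. Therefore
$$\dot\phi(t)\le k_0(t)\phi(t)+\mu_0(t)\int_0^t\phi(s)\,ds\quad\text{a.e.}$$
By Gronwall's lemma, $\phi\le C\phi(0)$ as long as $\phi\le\delta_n$, where $C:=\exp\int_0^{T_0}(k_0+T_0\mu_0)$. Thus (iv) holds with $\eta_n:=\delta_n/(2C)$. ∎

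### 4.3. A problem without solutions

*Proof that* (a) *implies* (b). Assume that (S) fails, and take the objects of Proposition 4.1.

We divide time into levels accumulating at $0$. Every solution will produce a number $\sigma_p\in\,]0,1]$ on level $p$, and the memory term will force $\sigma_p\le\sigma_{p+1}/2$, which is impossible. Each level contains two copies of the system in Proposition 4.1. Two are needed because the input depends continuously on the past, so it cannot always be exactly one of the $h_n$.

**The levels.** Let $c_1$ bound all members of $\mathcal F$ on $a+\mathbb B$. Let $\gamma\in L^1_+$ dominate $k_0$, the growth function of $M_0$, and
$$\mu_0(t)+\sup\{\|v\|:v\in M_0(t,x),\ x\in a+\mathbb B\}.$$
For $p\ge1$, choose $0<\tau_p\le T_0$ such that

$$6c_1\tau_p+2\sqrt{\tau_p}+2\int_0^{\tau_p}\gamma\le2^{-p}. \tag{10}$$

Put $t_p:=6\sum_{l\ge p}\tau_l$ and $T:=t_1$. Split level $p$, namely $[t_{p+1},t_p[$, into six consecutive intervals of length $\tau_p$, in the order
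$$U_p,\quad D_p,\quad U_p^1,\quad A_p^1,\quad U_p^2,\quad A_p^2 .$$
Let $s_p$ and $b_p^i$ be the left endpoints of $D_p$ and $A_p^i$. We call $U_p,U_p^1,U_p^2$ the *reset intervals*.

**The maps $f$ and $M$.** On $A_p^i$, set $f(t,\cdot):=f_0(t-b_p^i,\cdot)$ and $M(t,\cdot):=M_0(t-b_p^i,\cdot)$. At all other times, let $f(t,\cdot)$ be a fixed member of $\mathcal F$. On $D_p$, set $M:=\{0\}$. On the reset intervals of level $p$, set
$$M(t,x):=-\kappa_p\operatorname{Sgn}(x-a),\qquad\kappa_p:=c_1+2^{3-p}/\tau_p .$$
Then $f$ is an $\mathcal F$-field. By (10) and $\sum_p\kappa_p\tau_p<\infty$, the map $M$ satisfies $(\mathcal H^F)$ and $(\mathcal H_5^F)$.

**The kernel.** We need three ingredients.

First, let
$$\Psi(s,x):=\min\Big\{1,\ \inf_n\big(\|x-z_n(s)\|+2^{-n}\big)\Big\}.$$
This function is measurable in $s$ and $1$-Lipschitz in $x$. If $\Psi(s,x)=0$, then a subsequence of $(z_n(s))$ converges to $x$. Hence $\Psi(s,\cdot)>0$ for $s$ in the intervals of Proposition 4.1(iii).

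Second, for $j\ge1$, put
$$J_j:=[2^{-j},2^{1-j}],\qquad\rho_j:=2^{-j-3},\qquad\alpha_j(\xi):=\min\{1,(2-d(\xi,J_j)/\rho_j)^+\}.$$
The intervals $J_j$ cover $]0,1]$, and $\operatorname{dist}(J_j,J_l)\ge4\rho_j$ if $|j-l|\ge2$. Consequently,

$$\sigma\in J_l,\quad|\xi-\sigma|\le\rho_j,\quad j\equiv l\ (\mathrm{mod}\ 2)\quad\Longrightarrow\quad\alpha_j(\xi)=\begin{cases}1&\text{if }j=l,\\0&\text{if }j\ne l.\end{cases} \tag{11}$$

Let $\pi(v):=\min\{\langle v,e_1\rangle,\langle v,e_2\rangle\}$. Choose $\lambda_{p,j}>0$ with $2\lambda_{p,j}<\tau_p$ and $c_1\sqrt{2\lambda_{p,j}}\le\rho_j$. Define
$$W_{p,j}:=[s_p+\lambda_{p,j},\,s_p+2\lambda_{p,j}],\qquad\Gamma_{p,j}(s,x):=\frac{\mathbf 1_{W_{p,j}}(s)}{\lambda_{p,j}}\ \alpha_j\Big(\pi\Big(\frac{x-a}{\sqrt{s-s_p}}\Big)\Big).$$
There is $\Lambda_{p,j}\ge1$ such that $\Gamma_{p,j}(s,\cdot)$ is $\Lambda_{p,j}$-Lipschitz and bounded by $\Lambda_{p,j}$, for all $s$.

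Third, put $\ell_{p,n}:=\min\{\tau_p/2,\ \eta_n/(\kappa_p+c_1)\}$, and define
$$h_{p,n}^i(t):=\begin{cases}(z_n(0)-a)/\ell_{p,n}&\text{if }t\in[b_p^i-\ell_{p,n},b_p^i[,\\ h_n(t-b_p^i)&\text{if }t\in A_p^i,\\0&\text{otherwise.}\end{cases}$$
By Proposition 4.1(ii), $h_{p,n}^i\to0$ in $L^1$ as $n\to\infty$. Given $p$ and $j$, let $i\in\{1,2\}$ have the parity of $j$. Choose $n(p,j)\ge j+2$ so large that $Q_{p,j}:=h^i_{p,n(p,j)}$ satisfies

$$\Lambda_{p,j}\|Q_{p,j}\|_{L^1}\le2^{-p-j}. \tag{12}$$

We now set
$$\begin{aligned}g(t,s,x):={}&\sum_{p,i}\mathbf 1_{A_p^i}(t)\,\mathbf 1_{A_p^i}(s)\,g_0(t-b_p^i,s-b_p^i,x)\\&+\sum_{p,i}\frac{\mathbf 1_{D_p}(t)}{2\sqrt{t-s_p}}\,\mathbf 1_{A_{p+1}^i}(s)\,\Psi(s-b_{p+1}^i,x)\,e_i\\&+\sum_{p,j}\Gamma_{p,j}(s,x)\,Q_{p,j}(t).\end{aligned}$$
The map $g(t,s,\cdot)$ is $\mu(t)$-Lipschitz and bounded by $\mu(t)$, where
$$\mu(t):=\sum_{p,i}\mathbf 1_{A_p^i}(t)\mu_0(t-b_p^i)+\sum_p\frac{\mathbf 1_{D_p}(t)}{2\sqrt{t-s_p}}+\sum_{p,j}\Lambda_{p,j}\|Q_{p,j}(t)\| .$$
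By (10) and (12), $\mu$ is integrable. We put $g:=0$ for $t$ in the null set where $\mu$ is not finite. Thus $(\mathcal H^g)$ holds.

**Nonexistence.** Suppose that $x$ solves (1) on some $[0,T']$, with $F=f+M$ and $x_0=a$. Fix $p_0$ such that $t_{p_0}\le T'$ and $\|x-a\|\le1$ on $[0,t_{p_0}]$. For $p\ge p_0$, put
$$\theta_p^i:=\int_{A_p^i}\Psi(s-b_p^i,x(s))\,ds,\qquad\sigma_p:=\min\{\theta_p^1,\theta_p^2\}.$$
By Proposition 4.1(iii), $0<\sigma_p\le1$.

*Claim 1: On every reset interval of level $p\ge p_0$, one has $x=a$ from the midpoint onward, as long as the integral term vanishes.*

*Proof of Claim 1:* The term $-\kappa_p\operatorname{Sgn}(x-a)$ does not increase $\|x-a\|$. By (10) and (12), all the other terms together have $L^1$ norm at most $2^{1-p}$ on level $p$. Summing over the levels gives $\|x-a\|\le2^{2-p}$ on $[0,t_p]$.

The integral term vanishes on the first half of each reset interval. While it vanishes,
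$$\frac d{dt}\|x-a\|\le c_1-\kappa_p=-2^{3-p}/\tau_p\quad\text{a.e. on }\{x\ne a\}.$$
The claim follows. □

*Claim 2: Let $\sigma_{p+1}\in J_l$. Then, for every $j$ with the parity of $l$, the integral $\int_{D_p}\Gamma_{p,j}(s,x(s))\,ds$ equals $1$ if $j=l$, and $0$ otherwise.*

*Proof of Claim 2:* The integral term vanishes on $U_p$, so $x(s_p)=a$ by Claim 1. On $D_p$,
$$\dot x(t)=f(t,x(t))+\frac{\vartheta}{2\sqrt{t-s_p}},\qquad\vartheta:=\theta_{p+1}^1e_1+\theta_{p+1}^2e_2 .$$
Hence, for $s\in W_{p,j}$,
$$\Big\|\frac{x(s)-a}{\sqrt{s-s_p}}-\vartheta\Big\|\le c_1\sqrt{s-s_p}\le\rho_j .$$
Since $\pi$ is $1$-Lipschitz and $\pi(\vartheta)=\sigma_{p+1}$, the claim follows from (11). □

*Claim 3: $\sigma_p\le\sigma_{p+1}/2$ for every $p\ge p_0$.*

*Proof of Claim 3:* Choose $l$ with $\sigma_{p+1}\in J_l$. Let $i\in\{1,2\}$ have the parity of $l$, and put $n:=n(p,l)$. On $U_p^i\cup A_p^i$, the function $Q_{p,j}$ vanishes unless $j$ has the parity of $l$. By Claim 2, the third sum in $g$ therefore contributes exactly $Q_{p,l}=h_{p,n}^i$ to the integral term there.

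By Claim 1, $x(b_p^i-\ell_{p,n})=a$. Integrating over $[b_p^i-\ell_{p,n},b_p^i]$ gives
$$\|x(b_p^i)-z_n(0)\|\le(\kappa_p+c_1)\ell_{p,n}\le\eta_n .$$
On $[0,\tau_p]$, the curve $x(b_p^i+\cdot)$ solves the inclusion in Proposition 4.1(iv), so it stays within $2^{-n}$ of $z_n$. Since $\tau_p\le 1$ and $n\ge l+2$,
$$\sigma_p\le\theta_p^i\le2^{1-n}\le2^{-l-1}\le\sigma_{p+1}/2 .$$
□

By Claim 3, $0<\sigma_{p_0}\le2^{-m}\sigma_{p_0+m}\le2^{-m}$ for every $m$. This contradiction shows that the problem has no local solution, and Theorem 4.1 is proved. ∎

**Remark 4.1.** The perturbations cannot be omitted from (a). For $\varphi(x)=x/\sqrt{\|x\|}$, with $\varphi(0)=0$, every Cauchy problem $\dot x=\varphi(x)$ is solvable, but the solutions $t^2e_n/4$ violate (S). Nor can $f$ be set-valued. The inclusions with $F=\mathbb B+M$ are always solvable, while $\dot x\in\mathbb B$ has the noncompact family of solutions $te_n$.

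**Remark 4.2.** By Theorem 4.1, local solvability under monotone and memory terms implies global solvability after the addition of any $K$ as in (c). It also implies that every lower semicontinuous cost on $C(I;\mathcal H)$ attains its minimum over the trajectories of the resulting inclusion.

## 5. An integral test

In this section, the members of $\mathcal F$ are bounded by a common constant. Define the *essential modulus* of $\mathcal F$ by
$$\omega_{\mathcal F}(s):=\sup\Big\{\limsup_n\langle\varphi(x+z_n),z_n\rangle:\ \varphi\in\mathcal F,\ x\in\mathcal H,\ z_n\rightharpoonup0,\ \limsup_n\|z_n\|^2\le s\Big\}.$$
It is finite, nonnegative and nondecreasing.

We call $\mathcal F$ *invariant* if it contains $x\mapsto B^*\varphi(Bx+b)$ whenever $\varphi\in\mathcal F$, $b\in\mathcal H$ and $B$ is linear with $\|B\|\le1$. The compressions $P_n\varphi P_n$ are of this form. The classes defined by the compactness condition or by the monotonicity condition, with a fixed constant $k$, are invariant. Both satisfy $\omega_{\mathcal F}(s)\le ks$.

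**Theorem 5.1.** *If $\omega_{\mathcal F}$ is an Osgood function, then the assertions of Theorem 4.1 hold. If $\mathcal F$ is invariant, the converse is also true.*

*Proof. Sufficiency.* Let $(y_n)$ be regular and satisfy (4). Put $Z_n:=y_n-y$ and $f_n:=f(\cdot,y_n)$. We may assume that $(f_n)$ converges weakly in $L^2$. One has
$$\frac12\frac d{dt}\|y_n-y_m\|^2=\langle w_n-w_m,y_n-y_m\rangle+\langle f_n,Z_n\rangle+\langle f_m,Z_m\rangle-\langle f_n,Z_m\rangle-\langle f_m,Z_n\rangle .$$
Integrate over $[0,t]$, let $n\to\infty$, and then let $m\to\infty$. The left-hand side tends to $r(t)^2$, and the integrals of the last two terms tend to $0$. By Fatou's lemma,
$$r(t)^2\le\int_0^t\Big((1+T)k(s)\max_{[0,s]}r^2+2\omega_{\mathcal F}(r(s)^2)\Big)ds .$$
Lemma 2.1 gives $r\equiv0$.

*Necessity.* Suppose that $\mathcal F$ is invariant and that $\omega_{\mathcal F}$ is not an Osgood function. Then $\omega_i:=\omega_{\mathcal F}(4^{-i})>0$ for all $i\ge1$, and $\sum_i4^{-i}/\omega_i<\infty$.

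For each $i$, choose $\varphi_i\in\mathcal F$, $b_i\in\mathcal H$ and $z_n^i\rightharpoonup0$ such that, with $v_n^i:=\varphi_i(b_i+z_n^i)$,
$$\|z_n^i\|^2\le2\cdot4^{-i},\qquad\langle v_n^i,z_n^i\rangle\ge\omega_i/2\qquad\text{for all }n.$$
Pass to a subsequence along which $(v_n^i)_n$ converges weakly. By choosing its terms successively, we can also arrange that
$$\sum_{m\ne n}|\langle z_m^i,z_n^i\rangle|\le2\cdot4^{-i},\qquad\langle v_n^i,z_m^i\rangle\to0\quad\text{as }m,n\to\infty,\ m\ne n,$$
where the sum runs over all pairs. Then $T_ie_n:=z_n^i$ defines a linear operator with $\|T_i\|\le2^{1-i}$.

Let $I_i$ be adjacent intervals of length $6\cdot4^{1-i}/\omega_i$, with $I_{i+1}$ preceding $I_i$, that accumulate at $0$. Their total length is finite. Let $r(0)=0$, and let $r^2$ increase on $I_i$ from $4^{1-i}$ to $4^{2-i}$, with constant slope $\omega_i/2$. The function $r$ is absolutely continuous. For $t\in I_i$, set
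$$B(t):=T_i/r(t),\qquad f(t,x):=B(t)^*\varphi_i(B(t)x+b_i).$$
Since $\|B(t)\|\le1$, this defines an $\mathcal F$-field.

The sequence $y_n:=re_n$ is regular with defect $r$. On $I_i$, one has $\langle f(t,y_n),y_m\rangle=\langle v_n^i,z_m^i\rangle$. Thus, for $m\ne n$,
$$\langle w_n-w_m,y_n-y_m\rangle\le\frac{\omega_i}2-\omega_i+\langle v_n^i,z_m^i\rangle+\langle v_m^i,z_n^i\rangle .$$
Hence (4) holds with $k=0$, and (S) fails. ∎

**Remark 5.1.** The smallest invariant class containing a bounded continuous map $\varphi$ has the same essential modulus as $\{\varphi\}$. Theorem 5.1 therefore gives an exact test for each individual $\varphi$: it decides whether all perturbed problems built from the maps $B^*\varphi(B\,\cdot+\,b)$ are solvable.

**Example 5.1.** Let $J$ be a unitary operator with $J^*=-J$. Put $\lambda(s):=s^{-1/2}(1+s)^{-1}$ and $\varphi(x):=\lambda(\|x\|)Jx$, with $\varphi(0)=0$. If $z_n\rightharpoonup0$, then $\langle\varphi(x+z_n),z_n\rangle\to0$. Hence $\omega_{\{\varphi\}}\equiv0$.

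However, $\varphi$ is not the sum of a map satisfying $(\mathcal H_4^F)$ and a map satisfying $(\mathcal H_5^F)$. Indeed, for $u_n=se_n$ and $u_n'=-2sJe_n$,
$$\langle\varphi(u_n')-\varphi(u_n),u_n'-u_n\rangle=2s^2(\lambda(s)-\lambda(2s)),$$
which is of order $s^{3/2}$ as $s\to0$. For such a sum, the upper limit in $n$ would be $O(s^2)$.

## 6. Volterra state-dependent sweeping processes

We apply the defect estimate to the problem

$$\dot x(t)\in-N(C(t,x(t));x(t))+F(t,x(t))+\int_0^tg(t,s,x(s))\,ds\quad\text{a.e.},\qquad x(0)=x_0\in C(0,x_0). \tag{13}$$

Here $C$ has nonempty closed values and satisfies the following assumptions.

- $(\mathcal H_1)$ There exist $\zeta\in\operatorname{AC}(I;\mathbb R)$ and $L\in[0,1[$ such that, for all arguments,
$$|d(z,C(t,x))-d(z,C(s,y))|\le|\zeta(t)-\zeta(s)|+L\|x-y\|.$$
- $(\mathcal H_2')$ Either $C$ does not depend on $x$, or the family of its values is equi-uniformly subsmooth.
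- $(\mathcal H_3')$ For every $R>0$ there exist $k\in L^1_+$, $\kappa\ge0$ and an Osgood function $\omega$ such that the following holds for a.e. $t$. Let $t_n\to t$, $x_n\in R\mathbb B$, $x_n\rightharpoonup x$ and $\|x_n-x\|\to r$. Let $p_n\in C(t_n,x_n)$ with $\|p_n-x_n\|\to0$. Then, for all $v_n\in F(t,x_n)$ and $\nu_n\in N^P(C(t_n,x_n);p_n)\cap\mathbb B$,

$$\limsup_n\langle v_n,x_n-x\rangle\le k(t)\,\omega(r^2),\qquad\limsup_n\langle\nu_n,x-x_n\rangle\le\kappa r^2. \tag{14}$$

**Remark 6.1.** Assumption $(\mathcal H_3')$ covers the following situations.

1. Suppose, as in [18], that $C(t,A)\cap R\mathbb B$ is relatively compact for every bounded $A$ and every $R$. Then $r=0$, and (14) holds for every $F$ satisfying $(\mathcal H^F)$.
2. The first inequality in (14) holds for sums of maps satisfying $(\mathcal H_4^F)$ and $(\mathcal H_5^F)$, by (3). One may also add a field as in Theorem 5.1.
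3. The second inequality holds if $C(t,x)=D(t,\mathcal Kx)$, where $\mathcal K$ is a compact linear operator and $D$ is Hausdorff continuous with $\rho$-prox-regular values. Indeed, $\langle\nu_n,p_m-p_n\rangle\le\|p_m-p_n\|^2/(2\rho)+o(1)$ as $m,n\to\infty$. Letting $m\to\infty$ and then $n\to\infty$ gives $\kappa=1/\rho$.
4. The second inequality is preserved by finite unions, since a proximal normal to a union is a proximal normal to every member containing the base point.

In particular, $C(t)$ may be any finite union of convex, prox-regular and ball-compact closed sets, each satisfying $(\mathcal H_1)$.

**Theorem 6.1.** *Assume $(\mathcal H^F)$, $(\mathcal H^g)$, $(\mathcal H_1)$, $(\mathcal H_2')$ and $(\mathcal H_3')$. Then (13) has a solution $x\in\operatorname{AC}(I;\mathcal H)$.*

*Proof.* We use a catching-up scheme with approximate projections, in the spirit of [10]. The idea of adapting the nodes to the measurability of the normal cones comes from [7].

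**The partitions.** If $C$ depends on $x$, use the uniform partition of step $T/n$. Otherwise, take $L=0$ and consider the functions
$$\phi_{z,h,m}(t):=\sup\Big\{\frac{d_{C(t)}(x+sh)-d_{C(t)}(x)}s:\ \|x-z\|<\frac1m,\ 0<s<\frac1m\Big\},$$
where $m\in\mathbb N$, and $z$ and $h$ run over countable dense subsets of $\mathcal H$ and $\mathbb B$. These functions are lower semicontinuous and bounded by $1$.

In this case, take as nodes $0$, $T$ and the points of $(\xi_n+\mathbb Z)T/n$ in $]0,T[$. Let $\theta_n(t)$ be the first node after $t$. For each of the functions $\phi$ above, extended by $\phi(T)$ to the right of $T$, the mean of $\|\phi\circ\theta_n-\phi\|_{L^1}$ over $\xi_n\in[0,1]$ equals
$$\frac nT\int_0^{T/n}\|\phi(\cdot+s)-\phi\|_{L^1}\,ds,$$
which tends to $0$. Summing over the countable family with summable weights, we can choose the shifts $\xi_n$ and a subsequence such that

$$\phi_{z,h,m}(\theta_n(t))\to\phi_{z,h,m}(t)\quad\text{for a.e. }t\text{ and all }z,h,m. \tag{15}$$

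**The scheme.** Fix $n$, let $(t_i)$ be the nodes, and put $\xi^{-1}=\xi^0:=x_0$. Given $\xi^0,\dots,\xi^i$, define, for $t\in[t_i,t_{i+1}[$,
$$\bar x_n(t):=\xi^i,\qquad v_n(t):=\operatorname{proj}_{F(t,\xi^i)}(0),\qquad G_n(t):=\int_0^tg(t,s,\bar x_n(s))\,ds .$$
By density, there is a vector $\varepsilon_n$, constant on this interval, with $\|\varepsilon_n\|\le1/n$, such that
$$u^i:=\xi^i+\int_{t_i}^{t_{i+1}}(v_n+G_n+\varepsilon_n)\,dt$$
has a nearest point $\xi^{i+1}$ in $C(t_{i+1},\xi^i)$. On $[t_i,t_{i+1}[$, put
$$p_n:=\xi^{i+1},\qquad\nu_n:=\frac{u^i-\xi^{i+1}}{t_{i+1}-t_i}\in N^P(C(t_{i+1},\xi^i);\xi^{i+1}).$$
The curve $y_n(t):=x_0+\int_0^t(v_n+G_n+\varepsilon_n-\nu_n)\,ds$ satisfies $y_n(t_i)=\xi^i$.

*Claim 1: Along a subsequence, $\|\bar x_n\|\le R$ and $\|\dot y_n\|,\|\nu_n\|\le\psi$, for some $R>0$ and some integrable $\psi\ge1$.*

*Proof of Claim 1:* Let $\upsilon(t):=c(t)+\int_0^t\sigma(t,s)\,ds$. Since $\xi^i\in C(t_i,\xi^{i-1})$, assumption $(\mathcal H_1)$ gives
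$$\|\xi^{i+1}-\xi^i\|\le L\|\xi^i-\xi^{i-1}\|+\int_{t_i}^{t_{i+1}}\Big(|\dot\zeta|+2+2\upsilon\big(1+\max_{l\le i}\|\xi^l\|\big)\Big)dt .$$
Summing over $i$ and using $L<1$, the discrete Gronwall lemma gives $\|\xi^i\|\le R$, with $R$ independent of $n$.

Let $b:=|\dot\zeta|+2+2\upsilon(1+R)$. Let $b_n$ be the step function formed by its means over the intervals of the partition, extended by $0$ to negative times. Iterating the inequality above shows that, for $t\in[t_i,t_{i+1}[$,
$$\frac{\|\xi^{i+1}-\xi^i\|}{t_{i+1}-t_i}\le\sum_{l\ge0}L^l\,b_n(t-lT/n).$$
The right-hand side converges to $b/(1-L)$ in $L^1$, so it has an integrable majorant along a subsequence. Finally, $\|\nu_n\|$ is at most the left-hand side plus $b_n$, and $\|\dot y_n\|\le b+\|\nu_n\|$. □

By Lemma 2.2, we may assume that $(y_n)$ is regular, with limit $y$ and defect $r$. Moreover, $\bar x_n-y_n\to0$ and $p_n-y_n\to0$ uniformly. Put $G(t):=\int_0^tg(t,s,y(s))\,ds$.

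*Claim 2: $r\equiv0$.*

*Proof of Claim 2:* One has
$$\frac12\|y_n(t)-y(t)\|^2=\int_0^t\langle v_n-\nu_n+(G_n-G)+\varepsilon_n+(G-\dot y),\,y_n-y\rangle\,ds .$$
The contributions of $\varepsilon_n$ and $G-\dot y$ tend to $0$. Apply (14) to $\bar x_n(s)$, $p_n(s)$, $v_n(s)$ and $\nu_n(s)/\psi(s)$. By $(\mathcal H^g)$ and Fatou's lemma,
$$\frac12r(t)^2\le\int_0^t\Big(k\,\omega(r^2)+\kappa\psi r^2+T\mu\max_{[0,s]}r^2\Big)ds .$$
The claim follows from Lemma 2.1. □

Thus $y_n\to y$ uniformly, and $(\mathcal H_1)$ gives $y(t)\in S(t):=C(t,y(t))$ for all $t$. Along a subsequence, $v_n\rightharpoonup v$ and $\nu_n\rightharpoonup\nu$ in $L^1$. Then $\dot y=v-\nu+G$, and $v(t)\in F(t,y(t))$ a.e. by Lemma 2.3. By the same lemma, the next claim finishes the proof.

*Claim 3: For a.e. $t$, every weak cluster point $\nu^*$ of $\nu_n^*:=\nu_n(t)/\psi(t)$ belongs to $N(S(t);y(t))$.*

*Proof of Claim 3:* Suppose first that the sets are equi-uniformly subsmooth. Fix $\varepsilon>0$ and the corresponding $\delta$. Let $z\in S(t)$ with $\|z-y(t)\|<\delta$. By $(\mathcal H_1)$, there are $z_n\in C(\theta_n(t),\bar x_n(t))$ with $z_n\to z$, where $\theta_n(t)$ is again the first node after $t$. For large $n$,
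$$\langle\nu_n^*,z_n-p_n(t)\rangle\le\varepsilon\|z_n-p_n(t)\| .$$
Hence $\langle\nu^*,z-y(t)\rangle\le\varepsilon\|z-y(t)\|$. Thus $\nu^*$ is a Fréchet normal, and therefore a Clarke normal.

Suppose now that $C$ does not depend on $x$. Then $\nu_n^*\in\partial d_{C(\theta_n(t))}(p_n(t))$. If $\|y(t)-z\|<1/m$, it follows that $\langle\nu_n^*,h\rangle\le\phi_{z,h,m}(\theta_n(t))$ for large $n$. By (15),
$$\langle\nu^*,h\rangle\le\phi_{z,h,m}(t).$$
Letting $m\to\infty$, with $z$ chosen accordingly, gives $\langle\nu^*,h\rangle\le d^\circ_{C(t)}(y(t);h)$ for all $h$ in a dense subset of $\mathbb B$. Hence $\nu^*\in\partial d_{C(t)}(y(t))\subset N(C(t);y(t))$. ∎

**Remark 6.2.** The case $C\equiv\mathcal H$ and Theorem 5.1 show that the Osgood condition in $(\mathcal H_3')$ cannot be weakened. We do not claim that the second inequality in (14) is necessary for a given moving set.

## References

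[1] H. Benabdellah, Existence of solutions to the nonconvex sweeping process, J. Differential Equations 164 (2000) 286–295.

[2] D. Bothe, Existence and qualitative theory for nonlinear accretive evolutions with Carathéodory forcing, arXiv:2608.18338.

[3] M. Bounkhel, L. Thibault, On various notions of regularity of sets in nonsmooth analysis, Nonlinear Anal. 48 (2002) 223–246.

[4] F. E. Browder, Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces, Amer. Math. Soc., 1976.

[5] C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Springer, 1977.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, 1998.

[7] G. Colombo, V. V. Goncharov, The sweeping processes without convexity, Set-Valued Anal. 7 (1999) 357–374.

[8] H. Debrunner, P. Flor, Ein Erweiterungssatz für monotone Mengen, Arch. Math. 15 (1964) 445–447.

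[9] K. Deimling, Multivalued Differential Equations, de Gruyter, 1992.

[10] J. G. Garrido, E. Vilches, Catching-up algorithm with approximate projections for Moreau's sweeping processes, arXiv:2308.08093.

[11] A. N. Godunov, Peano's theorem in Banach spaces, Funct. Anal. Appl. 9 (1975) 53–55.

[12] P. Hájek, M. Johanis, On Peano's theorem in Banach spaces, J. Differential Equations 249 (2010) 3342–3351.

[13] N. Hirano, Nonlinear evolution equations with nonmonotonic perturbations, Nonlinear Anal. 13 (1989) 599–609.

[14] A. Jourani, D. Narváez, E. Vilches, Volterra sweeping processes with multivalued perturbations under compactness conditions, arXiv:2608.22691.

[15] A. Jourani, E. Vilches, Galerkin-like method and generalized perturbed sweeping process with nonregular sets, SIAM J. Control Optim. 55 (2017) 2412–2436.

[16] T.-Y. Li, Existence of solutions for ordinary differential equations in Banach spaces, J. Differential Equations 18 (1975) 29–40.

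[17] R. H. Martin, Jr., Approximation and existence of solutions to ordinary differential equations in Banach spaces, Funkcial. Ekvac. 16 (1973) 195–211.

[18] P. Pérez-Aros, M. Torres-Valdebenito, E. Vilches, Galerkin-like method for integro-differential inclusions with applications to Volterra sweeping processes, arXiv:2306.07821.

[19] S. Schmidt, Existenzsätze für gewöhnliche Differentialgleichungen in Banachräumen, Funkcial. Ekvac. 35 (1992) 199–222.

[20] L. Thibault, Sweeping process with regular and nonregular sets, J. Differential Equations 193 (2003) 1–26.

[21] J. A. Yorke, A continuous differential equation in Hilbert space without existence, Funkcial. Ekvac. 13 (1970) 19–21.
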